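# Local Spectral Sparsifiers without Triangle Density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sotiropoulos and Tsourakakis showed that, on triangle-dense graphs, sampling by triangle counts gives a $(1\pm\epsilon)$ spectral sparsifier with $O(n\log n/\epsilon^2)$ edges. What can local information achieve when there are no triangles to count?

We give a randomized algorithm in the LOCAL model, where messages have unbounded size. For any $k\ge1$ with $n^{1/k}\ge\log^{16}n$, it runs in $O(k)$ rounds and, with high probability, sparsifies every connected weighted graph to $O(n/\epsilon^2+n^{1+1/k})$ edges. The costs of accuracy and of locality therefore add rather than multiply. On unweighted graphs of minimum degree at least $n^{1/k}$, the bound improves to $O(n/\epsilon^2+k^3n)$. Thus polynomial minimum degree alone gives linear size in a constant number of rounds.

For a budget of $nd$ edges, with $d$ at least a large constant times $\max(\epsilon^{-2},\log^{16}n)$, the algorithm takes $O(\log n/\log d)$ rounds. A girth argument shows that this is optimal up to constants.

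## 1 INTRODUCTION

A spectral sparsifier replaces a graph by a sparse reweighted subgraph with almost the same Laplacian. The standard construction samples edges by effective resistance [22], which depends on the whole graph. Sotiropoulos and Tsourakakis [21] identified a case in which local information is enough. Suppose that every edge $uv$ lies in $\Omega(\min(\deg u,\deg v))$ triangles. Then sampling by triangle counts gives a sparsifier with $O(n\log n/\epsilon^2)$ edges [21, Theorem 3.4].

This theorem needs many triangles on every edge, and it loses a factor $\log n$ against the optimal size. We address both points by letting each edge look somewhat further than its triangles. Let $\log^{16}n\le\Delta\le n$ and $k=\log n/\log\Delta$.

• We prove (Theorem 3.4) that every connected weighted graph can be sparsified in $O(k)$ rounds by keeping at most $\Delta$ *dominant* edges per node and
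$$O\big(n/\epsilon^2+n\min(k^3,\log n)\big)$$
further edges. In an unweighted graph, the dominant edges are exactly those with an endpoint of degree below $\Delta$. If we sample those by triangle counts, the resulting bound is never worse in order than that of [21] (Corollary 3.9).

• We show (Theorem 4.1) that the resulting trade-off between rounds and size is optimal up to constants in this range of $\Delta$. The lower bound already holds for finding a connected spanning subgraph.

| Method | Graphs | Rounds | Edges |
|---|---|---|---|
| Triangle counts [21] | unweighted, triangle-dense | $O(1)$ | $O(n\log n/\epsilon^2)$ |
| Spanner bundles [14] | weighted | $\tilde O(1/\epsilon^2)$ | $\tilde O(n/\epsilon^2)$ |
| Sparse covers [2] with [5] | weighted | $O(k)$ | $\tilde O(n^{1+1/k}/\epsilon^2)$ |
| **This paper** | weighted | $O(k)$ | $O(n/\epsilon^2+n^{1+1/k})$ |
| **This paper** | unweighted, minimum degree $\ge n^{1/k}$ | $O(k)$ | $O(n/\epsilon^2+k^3n)$ |

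**Table 1: Local sparsifiers. The last two rows assume $n^{1/k}\ge\log^{16}n$. The notation $\tilde O$ hides polylogarithmic factors.**

The idea is to split the potential at each node into its neighborhood average and a residual. The residuals are controlled by degrees alone. The averages carry the global structure, but we show that the total resistance between them is very small, even when measured inside small-diameter clusters. We can therefore sample most edges by degree. We then remove the logarithm by correcting the nodes whose sampled degree is atypical.

**Notation.** The graph $G=(V,E,w)$ is simple and connected, with $n$ nodes and positive weights. Its energy is $\mathcal E(x)=\sum_{uv\in E}w_{uv}(x_u-x_v)^2$. For a quadratic form $M$ that is invariant under adding constants to $x$, put $\|M\|=\max_x|M(x)|/\mathcal E(x)$, over nonconstant $x$. This is the operator norm in an $\mathcal E$-orthonormal basis. In particular $R_{\rm eff}(uv)=\|(x_u-x_v)^2\|$. A reweighted subgraph $H$ is a $(1\pm\epsilon)$ sparsifier if $\|\mathcal E_H-\mathcal E\|\le\epsilon$.

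In the LOCAL model, nodes have distinct identifiers and know $n$, the parameters and their incident weights. In each round they send arbitrary messages to their neighbors. At the end, both endpoints of an edge know its new weight.

"With high probability" (w.h.p.) means with failure probability $n^{-C}$ for any prescribed constant $C$, on which hidden constants may depend. We assume that $n$ exceeds a suitable constant. Logarithms are binary.

## 2 RELATED WORK

**Spectral sparsifiers.** Batson, Spielman and Srivastava [5] proved that $O(n/\epsilon^2)$ edges always suffice. This is optimal in the worst case for $\epsilon\ge n^{-1/2}$ [1]. Le [15] analyzed triangle-count sampling on arbitrary unweighted graphs and obtained $O(\alpha n\log n/\epsilon^2)$ edges. Here $\alpha n=\sum_e2/(t_e+2)$, and $t_e$ is the number of triangles containing $e$. On triangle-free graphs this bound gives no saving.

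**Distributed and parallel sparsification.** Kapralov and Panigrahy [13] bound resistances through short paths in random subgraphs. Koutis [14] gave a distributed algorithm based on spanners, which also works with short messages. Baumann and Zöcklein [6] use low-diameter decompositions to obtain $O(n\epsilon^{-2}\log^3n)$ edges in polylogarithmic depth. One can also run [5] in each cluster of a sparse cover [2]. That multiplies $n/\epsilon^2$ by the overlap of the cover.

The closest precedent we know for an additive bound concerns spanners. Bodwin, Dinitz and Robelle [7] construct $f$-edge-fault-tolerant $(2k-1)$-spanners with $O_k(f^{1/2}n^{1+1/k}+fn)$ edges. For unweighted graphs this limits the number of edges with few short detours. Resistance sampling then gives an additive trade-off up to polylogarithmic factors. Our theorem has no such factors, and it also gains from large minimum degree.

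**Borrowed ideas.** Lemma 3.2 is related to Foster's second theorem [11] and to the approximation $R_{\rm eff}(uv)\approx1/\deg u+1/\deg v$ studied in [18]. The clustering is that of Miller, Peng and Xu [19]. Removing or scaling down nodes of large sampled degree comes from [10, 16], and node splitting is used for sparsification in [4]. Lemma 3.5 combines offset symmetrization [17] with a walk count in the style of [12, 20].

**Theoretical preliminaries.** We use two concentration results.

**Theorem 2.1 (Tropp [23]).** *Let $X_1,\dots,X_m$ be martingale differences that are $d_1\times d_2$ matrices with $\|X_i\|\le R$. Suppose that $\sum_i\mathbb E_{i-1}X_iX_i^T$ and $\sum_i\mathbb E_{i-1}X_i^TX_i$ always have norm at most $\sigma^2$. Then*
$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge t\Big]\le(d_1+d_2)\exp\Big(\frac{-t^2}{2\sigma^2+2Rt/3}\Big).$$

In particular, let $M_i$ be adapted positive semidefinite forms, or nonnegative numbers, with $\|M_i\|\le R$ and $\|\sum_i\mathbb E_{i-1}M_i\|\le\mu$. Then w.h.p.
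$$\Big\|\sum_i(M_i-\mathbb E_{i-1}M_i)\Big\|=O\big(\sqrt{\mu R\log n}+R\log n\big),\qquad\Big\|\sum_iM_i\Big\|=O(\mu+R\log n).\tag{1}$$

This yields the sampling rule of [22]. Take any set of edges, with bounds $\hat R_e\ge R_{\rm eff}(e)$. Keep each independently with probability
$$p_e=\min(1,\;Cw_e\hat R_e\log n/\epsilon^2)\tag{2}$$
and weight $w_e/p_e$. W.h.p. the energy changes by at most $\epsilon/2$ in norm.

**Theorem 2.2 (Bandeira and van Handel [3, Corollary 3.12]).** *Let $S$ be the adjacency matrix of an $N$-node graph of maximum degree at most $q$, with independent uniform signs on its edges. Then $\Pr[\|S\|\ge3\sqrt q+t]\le Ne^{-t^2/C}$ for all $t\ge 0$, where $C$ is an absolute constant.*

## 3 PROPOSED METHOD

Throughout, $\log^{16}n\le\Delta\le n$, $k=\log n/\log\Delta$ and $\eta=\log^{-6}n$.

### 3.1 Resistance between neighborhoods

**Definition 3.1 (Dominant and light edges).** For a node $u$ with at least $\Delta$ neighbors, let $a_u$ be the largest number for which
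$$\mu_u(v)=\min(w_{uv}/a_u,\;1/\Delta)$$
is a probability distribution on the neighbors of $u$. An edge $uv$ is *dominant at $u$* if $\deg u<\Delta$ or $w_{uv}>a_u/\Delta$. An edge is *light* if it is dominant at neither endpoint.

The number $a_u$ exists by continuity. At most $\Delta$ edges are dominant at $u$. We have $a_u\mu_u(v)\le w_{uv}$, with equality on light edges, so the light edges at $u$ have total weight at most $a_u$. In an unweighted graph $a_u=\deg u$, and an edge is light exactly when both endpoints have degree at least $\Delta$.

Orient each edge from its smaller identifier to its larger one. For a light edge $e=uv$, define the linear forms
$$z_u=\sum_{v'}\mu_u(v')x_{v'},\qquad y_u=x_u-z_u,\qquad r_e=z_u-z_v .$$
Then $x_u-x_v=y_u-y_v+r_e$.

**Lemma 3.2.** *Let $F$ be a set of light edges, with endpoint set $S$. Let $K\subseteq V$ contain $S$ and all neighbors of $S$, and let $\mathcal E_K$ be the energy of $G[K]$. Let $\rho_e^K$ be the least $\rho$ with $r_e^2\preceq\rho\,\mathcal E_K$. Then*
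$$\sum_{u\in S}a_uy_u^2\preceq2\mathcal E_K,\qquad\sum_{e\in F}w_er_e^2\preceq9\mathcal E_K,\qquad\sum_{e\in F}w_e\rho_e^K\le\frac{18|K|}{\Delta}.$$

*Proof.* Define forms on $\mathbb R^K$, identified with their matrices:
$$M=\sum_{e\in F}w_er_e^2,\qquad N=\sum_{u\in S}a_uz_u^2,\qquad D=\sum_{u\in S}a_u\sum_v\mu_u(v)x_v^2 .$$
The form $W=D-N$ is a sum of variances, so $W\succeq0$. Moreover
$$\sum_{u\in S}a_uy_u^2+W=\sum_{u\in S}\sum_va_u\mu_u(v)(x_u-x_v)^2\preceq2\mathcal E_K .$$
From $r_e^2\le3((x_u-x_v)^2+y_u^2+y_v^2)$ we get $M\preceq3\mathcal E_K+3\sum_{u\in S}a_uy_u^2$. Hence $M+W\preceq9\mathcal E_K$. This proves the first two claims.

Since $r_e^2\le2z_u^2+2z_v^2$, we also have $M\preceq2N$. For $A\succ0$, the quantity $\operatorname{tr}M(M+A)^{-1}=|K|-\operatorname{tr}A(M+A)^{-1}$ increases with $M$. So for $\lambda>0$,
$$\operatorname{tr}M(9\mathcal E_K+\lambda I)^{-1}\le\operatorname{tr}M(M+W+\lambda I)^{-1}\le\operatorname{tr}2N(2N+W+\lambda I)^{-1}\le2\operatorname{tr}N(D+\lambda I)^{-1}.$$
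The matrix $D$ is diagonal, and $N_{vv}=\sum_ua_u\mu_u(v)^2\le D_{vv}/\Delta$. The right side is therefore at most $2|K|/\Delta$. Each $r_e$ vanishes on the kernel of $\mathcal E_K$, so the left side tends to $\frac19\sum_{e\in F}w_e\rho_e^K$ as $\lambda\to0$. □

The factor $1/\Delta$ in this lemma pays for the overlap of the following clusters.

**Lemma 3.3.** *In $O(k)$ rounds one can compute $B=O(\Delta^{1/4}\log n)$ partitions of $V$ with the following properties, w.h.p. Every cluster has diameter $O(k)$, measured in $G$. For every node, its ball of radius two lies in a single cluster of some partition.*

*Proof.* Following [19], each node $s$ draws an exponential variable $\delta_s$ of rate $(\ln\Delta)/16$. Node $u$ joins the $s$ that maximizes $\delta_s-\operatorname{dist}(s,u)$, using hop distance. W.h.p. all $\delta_s$ are $O(k)$, which bounds both the diameters and the rounds.

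Fix $u$ and $s$, and condition on all the other variables. By memorylessness, the probability that $s$ wins at $u$ by a margin above $4$ is at least $\Delta^{-1/4}$ times the probability that it wins. Summing over $s$, the margin at $u$ exceeds $4$ with probability at least $\Delta^{-1/4}$. In that event, all nodes within distance two of $u$ make the same choice. Run $B$ independent copies in parallel. □

Fix such partitions. The *color* of a light edge $e$ is the index of the first partition in which one cluster $K$ contains both endpoints and all their neighbors. Put $\rho_e=\rho_e^K$. Then $\|r_e^2\|\le\rho_e$, and $\rho_e$ can be computed in $O(k)$ rounds. Summing Lemma 3.2 over clusters gives
$$\sum_{e\text{ light}}w_e\rho_e\le18Bn/\Delta=O(n/\log^{11}n).\tag{3}$$

### 3.2 The algorithm

The *scale* $b_e$ of a light edge $e=uv$ is the largest number $2^i$, $i\in\mathbb Z$, that is at most $\min(a_u,a_v)$. Put $\pi_e=w_e/b_e$. Then $\pi_e\le2/\Delta$ and $\sum_e\pi_e\le2n$. For a set $P$ of edges write $\pi(P)=\sum_{e\in P}\pi_e$. Let
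$$q=\big\lceil C/\epsilon^2+\min(k^3,\log n)\big\rceil ,$$
where $C$ is a large constant, chosen last.

---

**Algorithm 1** Local spectral sparsifier

**Input:** Graph $G$, accuracy $\epsilon$, threshold $\Delta$

1. **Keep** the dominant edges, and the light edges with $q\pi_e>1$, at their original weights.
2. **Sample by local resistance** the remaining edges with $b_e\rho_e>\eta$, using (2) with $\hat R_e=15\rho_e/\eta$. Call all other remaining edges *regular*.
3. **Form ports.** Each node groups its regular edges by scale and by direction. It splits each group into sets $P$ with $\pi(P)\le1$, all but at most one of which have $\pi(P)\ge1/2$. These sets are its *ports*. Write $e=PQ$ if $e$ lies in ports $P$ and $Q$.
4. **Sample and cap.** Draw independent Bernoulli variables $\xi_e$ with means $q\pi_e$ for the regular edges. Set
$$N_P=\sum_{e\in P}\xi_e,\quad\lambda_P=q\pi(P),\quad\theta_P=\min\Big(1,\frac{\lambda_P+\sqrt q}{N_P}\Big),\quad\omega_e=\frac{\theta_P\theta_Q\xi_e}{q}.$$
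Give $e$ weight $b_e\omega_e$.
5. **Repair.** Let $D_P=\pi(P)-\sum_{e\in P}\omega_e$. Each port with $D_P>q^{-1/2}$ issues $m_P=\lceil qD_P^2\rceil$ *requests*. Assign each request an edge $e\in P$ by Lemma 3.8, and add $b_eD_P/m_P$ to the weight of $e$.

**Output:** The edges of positive weight

---

**Theorem 3.4.** *Let $G$ be a connected weighted graph, let $\epsilon\in(0,1)$, and let $\log^{16}n\le\Delta\le n$. Algorithm 1 runs in $O(k)$ rounds, where $k=\log n/\log\Delta$. W.h.p. it returns a $(1\pm\epsilon)$ sparsifier consisting of the dominant edges, at their original weights, and $O(n/\epsilon^2+n\min(k^3,\log n))$ other edges.*

### 3.3 Proof of Theorem 3.4

**Step 2.** Lemma 3.2 with $K=V$ gives $\|y_u^2\|\le2/a_u$. An edge handled in Step 2 therefore has
$$R_{\rm eff}(e)\le3(4/b_e+\rho_e)\le15\rho_e/\eta .$$
So w.h.p. this step causes error at most $\epsilon/2$. By (3), it keeps $O(n/\epsilon^2)$ edges w.h.p.

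**The regular edges.** Each regular edge joins a tail port to a head port. This defines a simple bipartite graph on at most $n^2$ ports. For a port $P$ of scale $b$ at node $u$, put $Y_P=\sqrt b\,y_u$ if $P$ is a tail port, and $Y_P=-\sqrt b\,y_u$ if it is a head port. Put $Z_e=\sqrt{b_e}\,r_e$. For $e=uv=PQ$ we then have
$$w_e(x_u-x_v)^2=\pi_e(Y_P+Y_Q+Z_e)^2 .$$

The ports at $u$ with $\pi(P)\ge1/2$ have scales summing to at most $2a_u$. The others, at most two per scale, have scales summing to at most $4a_u$. Thus Lemma 3.2 gives
$$\sum_PY_P^2\preceq12\,\mathcal E,\qquad\sum_e\pi_eZ_e^2\preceq9\,\mathcal E,\qquad\|Z_e^2\|\le\eta.\tag{4}$$
From now on, sums over $e$ range over regular edges. The first lemma handles the products $Y_PY_Q$.

**Lemma 3.5.** *W.h.p., for all real vectors $t$ indexed by ports,*
$$\Big|\sum_{e=PQ}(\xi_e/q-\pi_e)\,t_Pt_Q\Big|\le O(q^{-1/2})\sum_P(1+N_P/q)\,t_P^2 .$$

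*Proof.* Negating $t$ on the head ports negates the sum, so an upper bound for unit vectors suffices. Put $f_e=t_Pt_Q$, $h_e=t_P^2+t_Q^2$ and $\tau=C_0\sqrt q$, with $C_0$ large. Define
$$\Phi(\xi,\xi')=\max_{\|t\|_2=1}\sum_e\Big[(\xi_e-\xi'_e)f_e-\frac\tau q(\xi_e+\xi'_e)h_e\Big].$$
This is convex in $\xi'$, and it is at most $n^2$ on $0/1$ vectors. Let $\xi'$ be an independent copy of $\xi$. Jensen's inequality gives
$$\mathbb E\big(\Phi(\xi,q\pi)-\tau\big)_+\le n^2\Pr[\Phi(\xi,\xi')>\tau].$$
We show that $\Phi(\xi,\xi')\le\tau$ w.h.p. Markov's inequality then gives $\Phi(\xi,q\pi)\le\tau+1$ w.h.p. This implies the lemma, because $\sum_e\xi_eh_e=\sum_PN_Pt_P^2$ and $\sum_e\pi_eh_e\le1$.

Let $\Gamma$ be the graph of edges with $\xi_e\ne\xi'_e$. Given $\Gamma$, the signs $\xi_e-\xi'_e$ are independent and uniform. Split each port into $\lceil\deg_\Gamma(P)/q\rceil$ copies of degree at most $q$. Let $S$ be the signed adjacency matrix of the split graph, which has at most $n^2$ nodes. Giving every copy of $P$ the value $t_P$ shows that
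$$\sum_{e\in\Gamma}(\xi_e-\xi'_e)f_e\le\|S\|\Big(1+\frac1q\sum_{e\in\Gamma}h_e\Big).$$
It therefore suffices to prove that $\|S\|\le\tau$ w.h.p. For $q\ge\log n$ this is Theorem 2.2. Assume that $q<\log n$, so that $q\ge k^3$. Put $\ell=\lceil\log n\rceil$ and $s=\lceil C_1\sqrt q\rceil$.

*Small subgraphs have few cycles.* The cycle rank of a connected graph is its number of edges outside a spanning tree. Edges lie in $\Gamma$ independently, each with probability at most $2q\pi_e\le4q/\Delta$. There are at most $4^i$ rooted plane trees with $i$ edges. So the expected number of $i$-edge trees in $\Gamma$ is at most $n^2(8q)^i$.

Adding $s$ further edges among the nodes of such a tree, we see that the probability of a connected subgraph with at most $\ell$ edges and cycle rank at least $s$ is at most
$$\ell n^2(8q)^\ell\Big(\frac{4q(\ell+1)^2}{\Delta}\Big)^s\le n^{O(\log 8q)}\Delta^{-s/2}\le n^{O(\log8q)-C_1q^{1/6}/2}.$$
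For large $C_1$, w.h.p. there is no such subgraph. The split graph then has none either, since identifying nodes cannot decrease the cycle rank of a connected graph.

*Counting walks.* Fix such a $\Gamma$. The expectation of $\operatorname{tr}S^{2\ell}$ counts closed walks of length $2\ell$ that use every edge an even number of times. The edges of such a walk form a connected graph with at most $\ell$ edges, and hence with cycle rank less than $s$.

Form the *core* of this graph by repeatedly deleting leaves other than the starting node. Call a core edge *special* if it has an endpoint of core degree at least three, and *ordinary* otherwise. Over nodes of core degree $d\ge3$, the sum of $d-2$ is at most $2s$. Hence there are at most $6s$ special edges. Each node meets at most two ordinary edges.

Label each step of the walk by one of six types. Given the labels and the earlier steps, the number of choices is bounded as follows.

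| Type | Step | Choices |
|---|---|---|
| 1 | outside the core, moving away from it | $q$ |
| 2 | outside the core, moving toward it | $1$ |
| 3 | first use of an ordinary edge | $q$ |
| 4 | later use of an ordinary edge | $2$ |
| 5 | first use of a special edge | $q$ |
| 6 | later use of a special edge | $6s$ |

A step of type 2 must retrace the edge by which the current node was first entered. If $n_i$ steps have type $i$, then $n_1=n_2$, $n_3\le n_4$ and $n_5\le6s$. In particular $n_1+n_3+n_6/2\le\ell$.

There are $6^{2\ell}$ label sequences, and $s=O(\sqrt q)$. So the number of walks from a given node is at most $O(q)^\ell q^{6s}$. This is $O(q)^\ell$, because $s\log q=O(q)=O(\ell)$. Hence $\mathbb E\operatorname{tr}S^{2\ell}\le n^2O(q)^\ell$. Markov's inequality finishes the proof when $C_0$ is large. □

To measure how atypical the sample is at and next to a port, define
$$\kappa_P=1+\frac{(N_P-\lambda_P)^4}{(1+\lambda_P)^2},\qquad\kappa'_P=\kappa_P+\frac1q\sum_{e=PQ}\xi_e\kappa_Q .$$
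The last sum is over the edges of $P$. Also put $U_P=\sum_{e\in P}(\xi_e/q-\pi_e)Z_e$.

**Lemma 3.6.** *W.h.p. the following hold.*

*(a) $\kappa'_P=O(\log^5n)$ for every $P$.*

*(b) $\sum_{e=PQ}\pi_e\kappa'_P=O(1)$ for every fixed $Q$, and $\sum_P\pi(P)\kappa'_P=O(n)$.*

*(c) $\big\|\sum_P\sum_{e\in P}(\kappa'_P\pi_e+\kappa_P\xi_e/q)Z_e^2\big\|=O(1)$.*

*(d) $\big\|\sum_e(\xi_e/q-\pi_e)Z_e^2\big\|=O(q^{-1/2})$ and $\big\|\sum_PU_P^2\big\|=O(1/q)$.*

*Proof.* By (1), w.h.p. every port satisfies $\kappa_P=O(\log^4n)$ and $N_P/q=O(\log n)$. This gives (a).

A centered sum of independent Bernoulli variables with variance at most $\lambda$ has fourth moment at most $3\lambda^2+\lambda$. Hence $\mathbb E\kappa_P=O(1)$, and $\mathbb E[\kappa_P\mid\xi_e=1]=O(1)$ for $e\in P$.

Let $A_P$ and $A_{P,e}$ be fixed positive semidefinite forms, or nonnegative numbers, of norm at most $\eta$. Suppose that $\sum_P(A_P+\sum_{e\in P}\pi_eA_{P,e})$ has norm $O(1)$. We claim that w.h.p.
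$$\Big\|\sum_P\kappa_P\Big(A_P+\frac1q\sum_{e\in P}\xi_eA_{P,e}\Big)\Big\|=O(1).\tag{5}$$
Replace the term for $P$ by zero if $P$ violates one of the two bounds at the start of this proof. W.h.p. this changes nothing. Each term now has norm $O(\eta\log^5n)=O(1/\log n)$, and the sum of the means has norm $O(1)$. The terms for tail ports are independent, as are those for head ports. So (1), applied to each side, proves (5).

Taking $A_{P,e}=A_Q$ for $e=PQ$ turns the sum in (5) into $\sum_P\kappa'_PA_P$. Thus this sum has norm $O(1)$ whenever $\sum_PA_P$ does. Three choices of $A_P$ give (b) and the first half of (c):

- $A_P=\pi_{PQ}$ for fixed $Q$, taken as zero for nonadjacent ports;
- $A_P=\pi(P)/n$;
- $A_P=\sum_{e\in P}\pi_eZ_e^2$.

For the second half of (c), take $A_P=0$ and $A_{P,e}=Z_e^2$ in (5).

The first bound in (d) is (1) with $R=\eta/q$ and $\mu=9$. For the second, view $U_P$ as a vector and apply Theorem 2.1 with $R=\sqrt\eta/q$ and $\sigma^2=\eta/q$. W.h.p. $\|U_P^2\|=O(\eta\log^2n/q)$ for all $P$. Also $\mathbb EU_P^2\preceq\sum_{e\in P}\pi_eZ_e^2/q$. Truncate as before and apply (1) to each side. □

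We now fix a sample $\xi$ satisfying Lemmas 3.5 and 3.6. The next lemma says that, after capping, only the deficits $D_P$ contribute a significant error.

**Lemma 3.7.** *We have*
$$\Big\|\sum_{e=PQ}(\omega_e-\pi_e)(Y_P+Y_Q+Z_e)^2+\sum_PD_PY_P^2\Big\|=O(q^{-1/2}).$$
*Moreover $D_P\ge-q^{-1/2}$ for all $P$, and $m_P\le8\pi(P)\kappa'_P$ for each port that issues requests.*

*Proof.* Put $\beta_P=1-\theta_P$. By definition $\theta_PN_P\le\lambda_P+\sqrt q\le2q$, which gives $D_P\ge-q^{-1/2}$. If $\beta_P>0$, then $N_P-\lambda_P>\sqrt q\ge1$, and
$$\beta_P\le\frac{N_P-\lambda_P}{1+\lambda_P}\le\frac{(N_P-\lambda_P)^2}{\sqrt q\,(1+\lambda_P)} .$$
So in all cases $\beta_P^2\le\kappa_P/q$.

Fix $x$ with $\mathcal E(x)=1$ and expand the square. The terms $Y_P^2$ cancel against $\sum_PD_PY_P^2$. Three kinds of terms remain.

*Terms $Y_PY_Q$.* Write
$$\omega_e-\pi_e=\theta_P\theta_Q(\xi_e/q-\pi_e)-(1-\theta_P\theta_Q)\pi_e .$$
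Apply Lemma 3.5 to $t_P=\theta_PY_P$. Since $\theta_P^2(1+N_P/q)\le3$, the first part contributes $O(q^{-1/2})$. For the second part use $1-\theta_P\theta_Q\le\beta_P+\beta_Q$. By Cauchy–Schwarz and Lemma 3.6(b),
$$\sum_P\sum_{e=PQ}\pi_e\beta_P|Y_PY_Q|\le\Big(\sum_PY_P^2\Big)^{1/2}\Big(\sum_QY_Q^2\sum_{e=PQ}\pi_e\beta_P^2\Big)^{1/2}=O(q^{-1/2}).$$

*Terms $Y_PZ_e$.* Write
$$\omega_e-\pi_e=\theta_P(\xi_e/q-\pi_e)-\theta_P\beta_Q\xi_e/q-\beta_P\pi_e .$$
Use Cauchy–Schwarz on each part, with $\theta_PN_P/q\le2$ and $\pi(P)\le1$. The three parts are bounded by a constant times $(\sum_PY_P^2)^{1/2}$ times, respectively,
$$\Big(\sum_PU_P^2\Big)^{1/2},\qquad\Big(\sum_Q\sum_{e\in Q}\beta_Q^2\frac{\xi_e}qZ_e^2\Big)^{1/2},\qquad\Big(\sum_P\sum_{e\in P}\beta_P^2\pi_eZ_e^2\Big)^{1/2}.$$
Each is $O(q^{-1/2})$ by Lemma 3.6(c) and (d).

*Terms $Z_e^2$.* We have $0\le\xi_e/q-\omega_e\le q^{-1/2}(\kappa_P+\kappa_Q)\xi_e/q$. Lemma 3.6(c) and (d) again give $O(q^{-1/2})$.

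Finally, suppose that $D_P>q^{-1/2}$. Then $\lambda_P>\sqrt q\ge1$, so $\theta_PN_P\le2\lambda_P$. Also
$$qD_P=\lambda_P-\theta_PN_P+\theta_P\sum_{e=PQ}\beta_Q\xi_e\le|N_P-\lambda_P|+\theta_P\sum_{e=PQ}\beta_Q\xi_e .$$
The first term on the right has square at most $2\lambda_P\kappa_P$. By Cauchy–Schwarz, the second has square at most $2\lambda_P\sum_{e=PQ}\xi_e\kappa_Q/q$. Hence $q^2D_P^2\le4\lambda_P\kappa'_P$, and $m_P\le2qD_P^2\le8\pi(P)\kappa'_P$. □

The repair must avoid creating new large errors at the far ends of the added edges. We use the clusters to coordinate it. Let $P_j$ be the port that issued request $j$.

**Lemma 3.8.** *In $O(k)$ rounds one can choose an edge $e_j=P_jQ_j$ for every request $j$ such that, w.h.p., each port equals $Q_j$ for only $O(1)$ requests, and $\|\sum_jZ_{e_j}^2\|=O(1)$.*

*Proof.* Consider nonnegative arrays $(p_{jQ})$, with a row for each request and a column for each port, supported on pairs for which $P_jQ$ is an edge. Each entry has the color of that edge. Call an array *$\nu$-spread* if:

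- every row sums to $1$, and every column sums to $O(1)$;
- every entry is at most $\nu$;
- $\|\sum_{j,Q}p_{jQ}Z_{P_jQ}^2\|=O(1)$.

Start with $p_{jQ}=\pi_{P_jQ}/\pi(P_j)$. We have $1\le m_P\le8\pi(P)\kappa'_P$ for every port that issues requests. So by Lemma 3.6(a)–(c), this array is $\nu$-spread with $\nu=O(\log^5n/\Delta)$. Our assumption on $\Delta$ gives $B^2\nu=O(1/\log n)$.

*Each column chooses a color.* Suppose that color $c$ carries a fraction $f_c$ of the mass of a nonzero column. The column chooses $c$ with probability $(f_c+1/B)/2$. It divides its entries of the chosen color by that probability and erases the others.

Each entry keeps its mean and is at most $2B\nu$. Each column sum at most doubles, so its contribution to the quadratic form has norm $O(\eta)$. The columns act independently. By (1), w.h.p. all row sums are $1+o(1)$ and the form still has norm $O(1)$. After normalizing the rows, the array is $O(B\nu)$-spread.

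*Each row chooses a color.* A row discards the colors of mass below $1/(2B)$, which removes at most half its mass. It chooses a remaining color with probability proportional to mass, and conditions on that color.

Each entry grows by a factor of at most $2B$, and its mean is at most twice its old value. The rows act independently, and each contributes a form of norm at most $\eta$. By (1), w.h.p. the array is now $O(1/\log n)$-spread.

*Each cluster serves its requests.* All positive entries in any one row or column now have the same color. An edge of color $c$ lies inside a cluster of partition $c$. Hence the array is block diagonal, with one block per cluster. Each cluster gathers its block in $O(k)$ rounds and serves its requests one at a time.

The *load* of $Q$ is the number of requests assigned to it so far. Request $j$ draws $Q_j$ from its row, conditioned on the event
$$\operatorname{load}(Q_j)\le2\sum_Qp_{jQ}\operatorname{load}(Q).$$
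By Markov's inequality this event has probability at least $1/2$. So, given the past, $Q_j=Q$ with probability at most $2p_{jQ}$.

For the analysis, order all requests block by block. Then (1) gives $\|\sum_jZ_{e_j}^2\|=O(1)$ w.h.p. For fixed $j$, consider $\sum_ip_{jQ_i}$. Its terms are $O(1/\log n)$, and their conditional means sum to at most $2\sum_Qp_{jQ}\sum_ip_{iQ}=O(1)$. By (1), this sum is $O(1)$ w.h.p. It equals the final value of $\sum_Qp_{jQ}\operatorname{load}(Q)$, and loads only increase. So every request chooses a port of load $O(1)$. □

**Completing the proof.** Put $\alpha_j=D_{P_j}/m_{P_j}$ and $H_j=Y_{Q_j}+Z_{e_j}$. By the choice of $m_P$,
$$\alpha_j\le q^{-1/2},\qquad\sum_{j:P_j=P}\alpha_j^2\le1/q .$$
By Lemma 3.8 and (4), $\|\sum_jH_j^2\|=O(1)$. Step 5 adds the form
$$\sum_j\alpha_j(Y_{P_j}+H_j)^2=\sum_{P:\,D_P>q^{-1/2}}D_PY_P^2+2\sum_j\alpha_jY_{P_j}H_j+\sum_j\alpha_jH_j^2 .$$
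The last two sums have norm $O(q^{-1/2})$, using Cauchy–Schwarz for the middle one. The first sum cancels the large deficits in Lemma 3.7. All other ports have $|D_P|\le q^{-1/2}$. The total error on regular edges is therefore $O(q^{-1/2})$. This is at most $\epsilon/2$ when the constant in $q$ is large enough.

Step 1 keeps at most $2qn$ light edges, and Step 2 keeps $O(n/\epsilon^2)$. Step 4 keeps $O(qn)$ edges w.h.p. Step 5 adds $O(n)$, by Lemmas 3.6(b) and 3.7. Forming the clusters, computing the $\rho_e$ and serving the requests take $O(k)$ rounds. Everything else takes $O(1)$ rounds. □

### 3.4 Consequences

**Corollary 3.9.** *Let $G$ be connected and $n^{1/k}\ge\log^{16}n$, where $k\ge1$. In $O(k)$ rounds one can w.h.p. compute a $(1\pm\epsilon)$ sparsifier with each of the following sizes.*

*(a) $O(n/\epsilon^2+n^{1+1/k})$, for arbitrary weights.*

*(b) $O(n/\epsilon^2+n\min(k^3,\log n))$, if $G$ is unweighted with minimum degree at least $n^{1/k}$.*

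*(c) For any unweighted $G$,*
$$O\Bigg(\frac n{\epsilon^2}+n\min(k^3,\log n)+\frac{\log n}{\epsilon^2}\sum_{\substack{uv\in E\\ \min(\deg u,\deg v)<n^{1/k}}}\frac1{t_{uv}+2}\Bigg).$$

*Proof.* Take $\Delta=n^{1/k}$. There are at most $n\Delta$ dominant edges in (a), and none in (b). For (c), run Algorithm 1 with accuracy $\epsilon/2$. Then sample the dominant edges by (2), using $R_{\rm eff}(e)\le2/(t_e+2)$ [21, Lemma 3.2]. □

Since $\alpha n\ge\sum_eR_{\rm eff}(e)=n-1$, the bound in (c) is always $O(\alpha n\log n/\epsilon^2)$. It therefore contains the size bounds of Le [15] and of [21, Theorem 3.4].

As an example, take any connected bipartite graph that is regular of degree at least $n^{0.01}$. All its triangle counts are zero, and it may have many bottlenecks. Part (b) still gives $O(n/\epsilon^2)$ edges in a constant number of rounds, for every $\epsilon$.

## 4 LOWER BOUND

The following is the standard indistinguishability argument for spanners [8], adapted to respect a minimum degree condition.

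**Theorem 4.1.** *Let $r\ge1$ and $d\ge3$ be integers, and let $n\ge4d^{2r+3}$ be even. Suppose that an $r$-round algorithm, on every connected unweighted $n$-node graph of minimum degree at least $d$, outputs with probability at least $2/3$ a connected spanning subgraph with at most $m$ edges. Then $m\ge nd/6$.*

*Proof.* Erdős and Sachs [9] proved that a $d$-regular graph of girth at least $g$ exists on every even number $n\ge4\sum_{i=1}^{g-2}(d-1)^i$ of nodes. Let $G$ be such a graph with $g=2r+4$. We may take it connected, since switching two cycle edges from different components preserves degrees and creates no short cycle.

Fix an edge $uv$. The edges with an endpoint within distance $r$ of $\{u,v\}$ form a tree with at most $2d^{r+1}$ nodes. Join each leaf to its own clique of at least $d$ new nodes, using $n$ nodes in total. The resulting graph has minimum degree at least $d$, and $uv$ is a bridge in it. So the algorithm keeps $uv$ there with probability at least $2/3$.

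For $r$ rounds, $u$ and $v$ cannot distinguish this graph from $G$. Hence each edge of $G$ is kept with probability at least $2/3$. The expected output size on $G$ is at least $nd/3$ and at most $m+\frac13\cdot\frac{nd}2$. □

Now let $C\max(\epsilon^{-2},\log^{16}n)\le d\le n$, with $C$ a large constant. Theorem 3.4 with $\Delta=d/C$ gives at most $nd$ edges in $O(\log n/\log d)$ rounds. For even $n$, Theorem 4.1 with degree $7\lceil d\rceil$ shows that $\Omega(\log n/\log d)-O(1)$ rounds are necessary. In this range, spectral sparsification thus has the same round complexity, up to constants, as finding a connected spanning subgraph of the same size.

## 5 OPEN PROBLEMS

We have not optimized the exponent $16$, and we make no claim about practical input sizes. Does the additive bound hold for all $\Delta\ge2$? Can the term $k^3n$ be removed under the minimum degree condition? Our algorithm also uses long messages inside clusters, and we do not know whether the same trade-off is possible with messages of $O(\log n)$ bits.
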